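# A Debreu–Koopmans theorem for cone-pseudoinvex sums and mixed symmetric duality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective programming; Cone-pseudoinvexity; Separable sums; Symmetric duality; Weakly efficient solutions

**Abstract.** Separable sums of continuously differentiable $R^l$-valued functions on closed convex sets are studied for a closed convex pointed cone $K$ with nonempty interior. Each summand is assumed bounded below, with compact lower sections. If the sum is strictly $K$-pseudoinvex, or $K$-pseudoinvex with free disposal, then every weakly efficient point has a multiplier for which all but at most $l-1$ weighted summands are globally minimized. The bound is sharp, and plain $K$-pseudoinvexity does not suffice. A quantitative version needs no pseudoinvexity. The results are applied to complementary points of mixed symmetric dual programs, and a weak duality theorem of Ahmad and Husain (2010) is disproved.

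## 1. Introduction

Symmetric dual programs go back to Dorn [1] and Dantzig et al. [2]. Bazaraa and Goode [3] placed them over cones, and Mond and Weir [4] gave a pair suited to pseudoconvex kernels. Suneja et al. [5] and Khurana [6] treated cone-ordered multiobjective pairs of Wolfe and Mond–Weir type. Ahmad and Husain [7] joined the two types by adding a cone-invex kernel and a cone-pseudoinvex kernel in separate variables.

Such a construction raises the question of how much non-invexity a separable vector sum can contain if its first order conditions are to remain sufficient. The weak duality proof in [7] treats a pseudoinvex block as if it minimized its weighted objective. This step is invalid, and the theorem is false (Example 4.1). We show that, under suitable hypotheses on the whole sum, the weight can be chosen so that the conclusion of this step holds with at most $l-1$ exceptions, where $l$ is the number of objectives.

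For scalar generalized convexity, the corresponding question was answered by Debreu and Koopmans [8]: in a quasiconvex separable sum of nonconstant functions on open convex sets, all summands but at most one are convex. Crouzeix and Lindberg [9] refined this theorem, and Ararat et al. [10] carried it to infinite dimensions. Lara [11] showed that the restriction disappears for star quasiconvexity, and separable sums also preserve scalar invexity [12]. We know of no earlier counterpart for vector pseudoinvexity.

Two other counts of exceptional blocks are classical. Second order conditions bound the Morse index of the weighted objective at a regular Pareto point by $l-1$, as in Smale's theory [13]. This does not control blocks at non-global local minima. The Shapley–Folkman lemma [14,15], recently refined by Dey and Xu [16], bounds the number of exceptional blocks in a suitable solution of the *convexified* problem. Our count is global, and applies to every weakly efficient point of the original problem.

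The main result is Theorem 3.2. Let $F=\sum_i f_i(x^i)$ have $C^1$ summands that are bounded below with compact sections. If $F$ is strictly $K$-pseudoinvex, or remains $K$-pseudoinvex after a slack variable in $K$ is added, then each weakly efficient $u$ has a multiplier $\mu$ such that $u^i$ globally minimizes $\mu f_i$ for all but at most $l-1$ indices. The number and dimensions of the blocks are arbitrary, and no rank condition is needed. Sections 4 and 5 give the consequences for symmetric duality.

The proof replaces the convexity index of [8] by a homological index. Its descent step is a standard deformation argument; see [17] for related results on scalar invex functions. Künneth formulas for sums of functions are familiar from persistent homology [18]. The last step adapts the fixed point method of Eilenberg and Montgomery [19] and Debreu [20]. It is also related to the theorem of Chandrasekaran et al. [21] that a continuous selection of Lagrangian optimizers gives strong duality. Here such a selection need not exist, and the obstructing blocks change with the weight.

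## 2. Notations and preliminaries

Let $l\ge2$, let $K\subset R^l$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. We write $z\preceq z'$ if $z'-z\in K$, and $z\prec z'$ if $z'-z\in\operatorname{int}K$. With $K^*$ the positive polar cone, put

$$B=\{\lambda\in K^*:\lambda e=1\},\qquad \rho(z)=\max_{\lambda\in B}\lambda z .$$

The set $B$ is compact and convex, of dimension $l-1$, and $\operatorname{ri}B$ denotes its relative interior. We have $z\preceq te$ if and only if $\rho(z)\le t$, and $z\prec te$ if and only if $\rho(z)<t$.

Let $X\subset R^n$ be nonempty, closed and convex, and let $F$ be an $R^l$-valued $C^1$ function on a neighbourhood of $X$. The basic problem is

> **(P)** $K$-Minimize $F(x)$ subject to $x\in X$.

**Definition 2.1.** A point $u\in X$ is *weakly efficient* if no $x\in X$ satisfies $F(x)\prec F(u)$. It is *$\lambda$-stationary*, and $\lambda\in B$ is a *multiplier* of $u$, if $\lambda\nabla F(u)(x-u)\ge0$ for all $x\in X$. It is *stationary* if it has a multiplier.

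**Lemma 2.1.** *For $u\in X$ and $k\in K$, exactly one of the following holds:*

(i) *$u$ has a multiplier $\lambda$ with $\lambda k=0$;*

(ii) *$\nabla F(u)(y-u)\prec k$ for some $y\in X$.*

**Proof.** If both hold, then $0\le\lambda\nabla F(u)(y-u)<\lambda k=0$, which is impossible. If (ii) fails, separate the convex set $\nabla F(u)(X-u)-k$ from $-\operatorname{int}K$. This gives $\lambda\in B$ with $\lambda\nabla F(u)(y-u)\ge\lambda k\ge0$ for all $y\in X$. Taking $y=u$ yields $\lambda k=0$. □

In case (ii), $F(u+s(y-u))\prec F(u)+k$ for small $s>0$. In particular, weakly efficient points are stationary.

**Definition 2.2.** On $X$, the function $F$ is

(a) *$K$-pseudoinvex* if every stationary point is weakly efficient;

(b) *strictly $K$-pseudoinvex* if, for stationary $u$ and $x\in X$, the relation $F(x)\preceq F(u)$ implies $x=u$;

(c) *$K$-pseudoinvex with free disposal* if $(x,k)\mapsto F(x)+k$ is $K$-pseudoinvex on $X\times K$.

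A scalar function is *invex* on $X$ if all its stationary points minimize it on $X$.

**Remark 2.1.** By Lemma 2.1, (a) holds if and only if there is a kernel $\eta$, with $u+\eta(x,u)\in X$, such that $F(x)\prec F(u)$ implies $\nabla F(u)\eta(x,u)\prec0$. This is the form used in [7], and such equivalences are well known [22]. Each of (b) and (c) implies (a).

**Definition 2.3.** $F$ is *$K$-coercive* if it is bounded below for $\preceq$ and every *section* $\{x\in X:F(x)\preceq z\}$ is compact. For such $F$, put

$$\omega_F(z)=-\min_{x\in X}\rho(F(x)-z)=\max\{t:F(x)+te\preceq z\text{ for some }x\in X\}.$$

The *defect* of $F$ is

$$\delta(F)=\sup\{\omega_F(F(u)+k):\ \lambda\text{ is a multiplier of }u,\ k\in K,\ \lambda k=0\}. \tag{1}$$

Thus $\delta(F)\ge0$ is the worst optimality error at a Kuhn–Tucker point of a scalarized problem $\min\{t:F(x)\preceq z+te,\ x\in X\}$. It vanishes exactly when (c) holds.

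Coercivity is automatic for compact $X$. It implies that $\{x\in X:\min_{\lambda\in Q}\lambda F(x)\le c\}$ is compact whenever $Q\subset\operatorname{ri}B$ is compact. The function $\omega_F$ is continuous and nondecreasing for $\preceq$, and $\omega_F(z+te)=\omega_F(z)+t$. Also $\omega_F\circ F\ge0$, with equality exactly at weakly efficient points.

**Lemma 2.2** (*Deformation*). *Let $F$ be $K$-coercive. Let $\omega:R^l\to R$ be continuous and nondecreasing, with $\omega(z+te)=\omega(z)+t$, and put $h=\omega\circ F$. Let $k:X\to K$ be continuous with $\omega(F(x)+k(x))=h(x)$, and let $S=\{F\preceq z_0\}$ be a section on which $F+k\preceq z_0$. Suppose that $a<b$ and that alternative (ii) holds for $(x,k(x))$ whenever $h(x)\ge a$.*

*Then there is a homotopy $T_t:S\to S$, starting at the identity, which fixes the points with $h\le a$ and satisfies $h\circ T_1<b$. If $k=0$, then also $F(T_tx)\preceq F(x)$.*

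**Proof.** Put $P=S\cap\{h\ge a\}$. Condition (ii) is open in the base point and convex in $y$. A partition of unity and compactness therefore give a continuous $w:P\to X$ and $\gamma>0$ with

$$\nabla F(x)(w(x)-x)\preceq k(x)-2\gamma e .$$

Since $\nabla F$ is uniformly continuous on compact sets, there is $s_0\in(0,1]$ such that

$$F(x+s(w(x)-x))\preceq F(x)+sk(x)-s\gamma e\preceq F(x)+k(x)-s\gamma e \tag{2}$$

for $x\in P$ and $0\le s\le s_0$.

On $P$, set $\theta=\min\{1,(h-a)/(b-a)\}$ and $U_t(x)=x+ts_0\theta(x)(w(x)-x)$. Elsewhere in $S$, set $U_t(x)=x$. By (2), $U_t$ maps $S$ into $S$ and does not increase $h$, nor $F$ when $k=0$. Moreover, $U_1$ lowers $h$ by at least $s_0\gamma$ wherever $h\ge b$. A sufficiently high iterate of $U_t$ is the required $T_t$. □

We use singular homology with coefficients in $Z/2$, and the following facts.

**(T1)** If $E$ is open in $Y\times Z$ and every fibre of the projection $E\to Y$ is nonempty and weakly contractible, then the projection induces isomorphisms in homology. Indeed, it is a microfibration, and a microfibration with weakly contractible fibres is a Serre fibration [23, Lemma 2.2], hence a weak equivalence.

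**(T2)** An open subset of $R^m$, $m\ge1$, has zero homology in degrees $q\ge m$ [24, Proposition 3.29].

**(T3)** If $A_i$ is open in $X_i$, the cross product of nonzero classes in $H_{q_i}(X_i,A_i)$ is nonzero in $H_{\sum q_i}(\prod X_i,A)$, where $A=\{x:x^i\in A_i\text{ for some }i\}$. This is the relative Künneth formula [25, Section 5.3].

**Definition 2.4.** Let $\varphi:X\to R$ be continuous and bounded below, and let $\delta\ge0$. The *index* $\kappa_\delta(\varphi)$ is the supremum of the integers $q\ge0$ for which

$$H_q(X,\{\varphi<c\})\longrightarrow H_q(X,\{\varphi<c+\delta\})$$

is nonzero for some $c$.

The degree $q=0$ always qualifies. Since $X$ is convex, $\kappa_\delta(\varphi)\le p$ means that, for every $c$, each reduced cycle of degree at least $p$ in $\{\varphi<c\}$ bounds in $\{\varphi<c+\delta\}$.

## 3. Pseudoinvex sums

Throughout this section,

$$X=X_1\times\dots\times X_N,\qquad F(x)=\sum_{i=1}^Nf_i(x^i),\qquad m=l-1,$$

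where each $X_i$ is nonempty, closed and convex, and each $f_i$ is $C^1$ and $K$-coercive. Then $F$ is $K$-coercive.

**Lemma 3.1.** *Suppose that either $\delta=\delta(F)<\infty$, or $F$ is strictly $K$-pseudoinvex and $\delta=0$. Then $\kappa_\delta(\mu F)\le m$ for every $\mu\in B$.*

**Proof.** Fix $\mu$ and $c$, and put $Y=\{\mu F<c\}$. Let $\pi(z)=z-(\mu z)e$ be the projection onto the $m$-dimensional space $\mu^\perp$.

*Case 1: $\delta=\delta(F)$.* Define

$$\Omega=\{z:\omega_F(z)>0,\ \mu z<c\},\qquad E=\{(z,x)\in\Omega\times X:F(x)\prec z+\delta e\}.$$

Fix $z\in\Omega$, and put $h(x)=\rho(F(x)-z)$ and $k(x)=z+h(x)e-F(x)\in K$. The fibre of $E$ over $z$ is $\{h<\delta\}$. It is nonempty because $\min h=-\omega_F(z)<0$. If alternative (i) holds for $(x,k(x))$, then (1) gives

$$h(x)\le\delta-\omega_F(z)<\delta. \tag{3}$$

Take a continuous map of a sphere into $\{h<\delta\}$, and extend it to a map of the ball into $X$. Choose $a<\delta$ exceeding both $\delta-\omega_F(z)$ and all values of $h$ on the sphere. Choose a section $S=\{h\le M\}$ containing the image of the ball. By (3), Lemma 2.2 applies with $\omega=\rho(\cdot-z)$ and $b=\delta$. It moves the ball into $\{h<\delta\}$ and fixes the sphere. Hence the fibre is weakly contractible.

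The fibre of $\Omega\to\pi(\Omega)$ over $p$ is the interval $\{p+te:-\omega_F(p)<t<c\}$. Applying (T1) twice and then (T2), we obtain $H_q(E)=0$ for $q\ge m$. The inclusion $Y\subset\{\mu F<c+\delta\}$ factors through $E$ by

$$x\longmapsto\Big(F(x)+\tfrac12(c-\mu F(x))e,\ x\Big)\longmapsto x .$$

It therefore induces zero in these degrees.

*Case 2: $F$ is strictly $K$-pseudoinvex.* Let $\zeta$ be a nonzero cycle in $Y$ of degree $q\ge m$. It lies in a compact set $S'=S\cap\{\mu F\le c'\}$, where $S$ is a section and $c'<c$. Put $h=\omega_F\circ F$ and $W=S'\cap\{h=0\}$.

The map $\pi F$ is injective on the compact set $W$. Indeed, if $x,x'\in W$ and $F(x)-F(x')=te$, then $t=h(x)-h(x')=0$, and strictness gives $x=x'$. Tietze's theorem, followed by projection onto $X$, now gives a continuous $\sigma:\mu^\perp\to X$ with $\sigma\pi F(x)=x$ on $W$.

By compactness, there is $\varepsilon>0$ such that the segment $[x,\sigma\pi F(x)]$ lies in $Y$ for all $x$ in $V=S'\cap\{h<\varepsilon\}$. Thus the inclusion $V\subset Y$ is homotopic to a map factoring through the open set $\sigma^{-1}(Y)\subset\mu^\perp$. By (T2), it induces zero in degree $q$.

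No point with $h>0$ is stationary. Hence Lemma 2.2, with $\omega=\omega_F$, $k=0$, $a=\varepsilon/2$ and $b=\varepsilon$, moves $\zeta$ into $V$ within $S'$. It follows that $\zeta$ bounds in $Y$. □

**Lemma 3.2.** *If $\varphi(x)=\sum_i\varphi_i(x^i)$, with each $\varphi_i$ continuous and bounded below, then $\kappa_\delta(\varphi)\ge\sum_i\kappa_\delta(\varphi_i)$ for every $\delta\ge0$.*

**Proof.** Let $q_i$ qualify in Definition 2.4 for $\varphi_i$. It suffices to show that $q=\sum q_i$ qualifies for $\varphi$, and we may assume $q>0$. Let $\varepsilon>0$.

If $q_i\ge1$, there is a reduced $(q_i-1)$-cycle $\zeta_i$ in some $\{\varphi_i<c_i\}$ that does not bound in $\{\varphi_i<c_i+\delta\}$. Write $|\alpha|$ for the support of a chain, and put

$$a_i=\max_{|\zeta_i|}\varphi_i,\qquad d_i=\inf_{\partial\alpha=\zeta_i}\ \max_{|\alpha|}\varphi_i .$$

Then $a_i+\delta<c_i+\delta\le d_i<\infty$, and $\zeta_i$ does not bound in $\{\varphi_i<d_i\}$. Choose $\alpha_i$ with $\partial\alpha_i=\zeta_i$ and $\varphi_i<d_i+\varepsilon$ on $|\alpha_i|$.

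If $q_i=0$, put $d_i=\inf\varphi_i$ and let $\alpha_i$ be a point where $\varphi_i<d_i+\varepsilon$.

In both cases, $\alpha_i$ is nonzero in $H_{q_i}(X_i,\{\varphi_i<d_i\})$. Put $\alpha=\alpha_1\times\dots\times\alpha_N$ and $d=\sum d_i$. For sufficiently small $\varepsilon$,

$$\varphi<d+N\varepsilon-\min_{i:\,q_i\ge1}(d_i-a_i)<d-\delta\quad\text{on }|\partial\alpha|.$$

So $\alpha$ defines a class in $H_q(X,\{\varphi<d-\delta\})$. By (T3), it is nonzero relative to $\{x:\varphi_i(x^i)<d_i\text{ for some }i\}$. This set contains $\{\varphi<d\}$, so the class is also nonzero in $H_q(X,\{\varphi<d\})$. □

**Theorem 3.1** (*Index Inequality*). *Under the hypotheses of Lemma 3.1,*

$$\sum_{i=1}^N\kappa_\delta(\mu f_i)\le l-1\qquad\text{for every }\mu\in B. \tag{4}$$

*In particular, if $F$ is strictly $K$-pseudoinvex, or $K$-pseudoinvex with free disposal, then for each $\mu\in B$ at most $l-1$ of the functions $\mu f_i$ have a disconnected strict sublevel set.*

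**Proof.** Combine Lemmas 3.1 and 3.2. □

To pass from sublevel sets to global minimality, we need a minimax inequality in which each block is minimized only at the weights where its index vanishes.

**Lemma 3.3.** *Let $\delta\ge0$, let $Q\subset\operatorname{ri}B$ be a convex polytope of dimension $m$, and let $\xi_i:Q\to X_i$ be continuous. Put*

$$Z_i=\{\mu\in Q:\kappa_\delta(\mu f_i)=0\},\qquad \psi_i^-(\mu)=\min_{X_i}\mu f_i,\qquad \psi_i^+(\mu)=\mu f_i(\xi_i(\mu)).$$

*Let $\psi_i$ equal $\psi_i^-$ on $Z_i$ and $\psi_i^+$ elsewhere. Then*

$$\inf_{x\in X}\max_{\lambda\in Q}\lambda F(x)\le\sup_{\mu\in Q}\sum_i\psi_i(\mu)+m\delta. \tag{5}$$

**Proof.** Fix $0<\varepsilon<1/(2m)$, and put

$$M=\max_{i,\mu}\psi_i^+(\mu)+m\delta+1,\qquad P_i=\{x\in X_i:\min_{\mu\in Q}\mu f_i(x)\le M\}.$$

The compact set $P_i$ contains $\xi_i(Q)$ and all minimizers of $\mu f_i$ for $\mu\in Q$. In particular, $\psi_i^\pm$ are continuous. Triangulate $Q$, with ordered vertices, so finely that

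> $(*)$ for $x\in P_i$, each function $\mu\mapsto\mu f_i(x)-\psi_i^\pm(\mu)$ changes by less than $\varepsilon$ when $\mu$ moves by at most twice the mesh.

Let $\operatorname{St}\tau$ be the union of the closed simplices containing a simplex $\tau$.

*Step 1: a chain map for each block.* Fix $i$. Call a vertex $v$ *low* if $\operatorname{St}v$ meets $Z_i$. Put $b_\tau=\psi_i^-$ if all vertices of $\tau$ are low, and $b_\tau=\psi_i^+$ otherwise. Then

$$b_{\tau'}\le b_\tau\ \text{ for faces }\tau'\subset\tau,\qquad b_\tau\le\psi_i\ \text{ on }\operatorname{St}\tau. \tag{6}$$

We construct an augmentation-preserving chain map $s_i$, from simplicial chains of $Q$ to singular chains of $P_i$, such that for every $q$-simplex $\tau$,

$$\mu f_i(x)<b_\tau(\mu)+q\delta+(2q+1)\varepsilon\qquad(\mu\in\operatorname{St}\tau,\ x\in|s_i(\tau)|). \tag{7}$$

For a low vertex $v$, let $s_i(v)$ be a minimizer of $vf_i$. For a simplex without low vertices, let $s_i(\tau)$ be the singular simplex $\xi_i|_\tau$. In both cases, (7) follows from $(*)$.

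Now let $\tau$ have dimension $q\ge1$ and a low vertex $v$, and suppose $s_i$ is defined in lower dimensions. Choose $\nu\in Z_i\cap\operatorname{St}v$. Apply (7) to the facets of $\tau$ at $\mu=v$, and then use (6) and $(*)$. This shows that the reduced cycle $s_i(\partial\tau)$ lies in

$$\{\nu f_i<b_\tau(\nu)+(q-1)\delta+2q\varepsilon\}.$$

Since $\kappa_\delta(\nu f_i)=0$, it bounds a chain in

$$\{\nu f_i<b_\tau(\nu)+q\delta+2q\varepsilon\}\subset P_i .$$

Take this chain as $s_i(\tau)$. As $\operatorname{St}\tau\subset\operatorname{St}v$, another use of $(*)$ gives (7).

*Step 2: the product.* For $\tau=[v_0,\dots,v_q]$, define

$$s(\tau)=\sum\tau_0\times s_1(\tau_1)\times\dots\times s_N(\tau_N),$$

where the sum is over $0=p_0\le p_1\le\dots\le p_{N+1}=q$ and $\tau_j=[v_{p_j},\dots,v_{p_{j+1}}]$. This is the iterated Alexander–Whitney diagonal, followed by the maps $s_i$ and the cross product. Hence $s$ is an augmentation-preserving chain map into the singular chains of $Q\times X$.

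The dimensions of the $\tau_j$ add up to $q\le m$. By (6) and (7), every $(\mu,x)\in|s(\tau)|$ therefore satisfies

$$\mu\in\tau,\qquad \mu F(x)<c:=\sup_Q\sum_i\psi_i+m\delta+(2m+N)\varepsilon. \tag{8}$$

*Step 3: the contradiction.* Suppose that the left side of (5) exceeds $c$. For each $x$, some $\lambda\in\operatorname{ri}Q$ then satisfies $\lambda F(x)>c$. A partition of unity gives a continuous $r:X\to\operatorname{ri}Q$ with $r(x)F(x)>c$.

If $\mu F(x)<c$, then $\mu\ne r(x)$. Let $R(\mu,x)$ be the point where the ray from $r(x)$ through $\mu$ meets $\partial Q$. This map is continuous, and $R(\mu,x)=\mu$ for $\mu\in\partial Q$.

By (8), $R_\#s$ maps chains of $Q$ to chains of $\partial Q$, and sends each boundary simplex to a chain in that simplex. The acyclic carrier theorem [26, §13] shows that its restriction to $\partial Q$ is chain homotopic to the natural inclusion of simplicial into singular chains. It thus induces an isomorphism on $\widetilde H_{m-1}(\partial Q)\ne0$. But this map factors through $\widetilde H_{m-1}(Q)=0$, a contradiction. Letting $\varepsilon\to0$ proves (5). □

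**Theorem 3.2** (*Common Multiplier*). *Let each $f_i$ be $C^1$ and $K$-coercive on the nonempty closed convex set $X_i$, and let $u$ be weakly efficient for $F=\sum_if_i(x^i)$.*

(a) *If $F$ is strictly $K$-pseudoinvex, or $K$-pseudoinvex with free disposal, then $u$ has a multiplier $\mu$ such that*

$$\mu f_i(u^i)=\min_{X_i}\mu f_i\qquad\text{for all but at most }l-1\text{ indices }i. \tag{9}$$

*If $k\in K$ and no $x\in X$ satisfies $F(x)\prec F(u)+k$, one can also require $\mu k=0$.*

(b) *Without any pseudoinvexity assumption, there are $\mu\in B$ and a set $J$ of at most $l-1$ indices such that*

$$\sum_{i\notin J}\Big[\mu f_i(u^i)-\inf_{X_i}\mu f_i\Big]\le(l-1)\,\delta(F). \tag{10}$$

**Proof.** In (a), put $\delta=0$. In (b), put $\delta=\delta(F)$, which we may assume finite. Take $k=0$ unless it is prescribed. After subtracting constants, we may suppose that $f_i(u^i)=0$ for all $i$.

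We first construct continuous maps $\xi_i:B\to X_i$ such that

$$\mu f_i(\xi_i(\mu))\le0,\quad\text{with equality only if }u^i\text{ is }\mu\text{-stationary for }f_i. \tag{11}$$

Let $p(\mu)=\operatorname{proj}_{X_i}(u^i-\nabla(\mu f_i)(u^i))-u^i$. This vector is continuous in $\mu$, vanishes exactly at the multipliers of $u^i$, and satisfies $\nabla(\mu f_i)(u^i)p(\mu)\le-|p(\mu)|^2$. Each weight with $p\ne0$ therefore has a neighbourhood and a number $s_0\in(0,1]$ such that, in that neighbourhood,

$$\mu f_i(u^i+sp(\mu))<0\qquad(0<s\le s_0).$$

A partition of unity gives a continuous step size $s(\mu)\in(0,1]$ satisfying this inequality on $\{p\ne0\}$. Set $\xi_i=u^i+sp$ there and $\xi_i=u^i$ elsewhere. This map is continuous because $|\xi_i-u^i|\le|p|$, and it satisfies (11).

Fix $\lambda_0\in\operatorname{ri}B$. For $0<t<1$, choose a convex polytope $Q_t\subset\operatorname{ri}B$ containing $(1-t)B+t\lambda_0$. We have $\rho(F(x)-k)\ge0$ for all $x$, and $F$ is bounded below. Hence there is a constant $L$, independent of $t$ and $x$, with

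$$\max_{\lambda\in Q_t}\lambda(F(x)-k)\ge(1-t)\rho(F(x)-k)+t\lambda_0(F(x)-k)\ge-Lt .$$

Apply Lemma 3.3 with $f_1-k$ in place of $f_1$, which does not change the indices $\kappa_\delta$. We obtain $\mu_t\in Q_t$ such that, with $J_t=\{i:\kappa_\delta(\mu_tf_i)\ne0\}$,

$$\sum_{i\notin J_t}\mu_tf_i(x^i)+\sum_{i\in J_t}\mu_tf_i(\xi_i(\mu_t))-\mu_tk\ge-m\delta-(L+1)t$$

for every $x\in X$. By Theorem 3.1, $|J_t|\le m$.

Choose a sequence $t\to0$ along which $\mu_t\to\mu\in B$ and $J_t=J$ is constant. Pass to the limit for fixed $x$, and then take the infimum over $x$. This gives

$$\sum_{i\notin J}\inf_{X_i}\mu f_i+\sum_{i\in J}\mu f_i(\xi_i(\mu))-\mu k\ge-m\delta. \tag{12}$$

Every term on the left is nonpositive, so (10) follows.

If $\delta=0$, every term in (12) vanishes. Thus $\mu k=0$, and $u^i$ minimizes $\mu f_i$ for $i\notin J$. For $i\in J$, the point $u^i$ is $\mu$-stationary by (11). Hence $\mu$ is a multiplier of $u$, and (a) is proved. □

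**Corollary 3.1** (*Invexity of the Summands*). *Let $F$ be as in Theorem 3.2(a), and let $\lambda\in\operatorname{ri}B$. Suppose that no $\lambda$-stationary point of $F$ has a second multiplier. Then all but at most $l-1$ of the functions $\lambda f_i$ are invex.*

**Proof.** In each block where $\lambda f_i$ is not invex, choose a $\lambda$-stationary point that is not a minimizer. In every other block, choose a minimizer. The resulting point is $\lambda$-stationary, hence weakly efficient, and (9) must hold with $\mu=\lambda$. □

One regular block ensures the uniqueness hypothesis. It is enough that, for a single $j$, all $\lambda$-stationary points of $f_j$ lie in $\operatorname{int}X_j$ and have Jacobian rank $l-1$.

**Corollary 3.2** (*Scalar Programs*). *Consider*

$$\text{Minimize }\sum_i\phi_i(x^i)\quad\text{subject to}\quad\sum_i\chi_i(x^i)\leqq b\in R^m,\quad x^i\in X_i,$$

*with $C^1$ data and compact convex $X_i$. Suppose that, whenever the inequalities are strictly feasible, every Fritz John point is optimal and all its Fritz John multipliers have positive objective component. Then, for each such $b$, every optimal $u$ has a Kuhn–Tucker multiplier $p$ for which $u^i$ minimizes $\phi_i+p\chi_i$ on $X_i$ for all but at most $m$ indices.*

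**Proof.** Take $f_i=(\phi_i,\chi_i)$ and $K=R^{m+1}_+$. Suppose that $w$ has a multiplier $\lambda$, that $k=(k_0,k')\in K$ satisfies $\lambda k=0$, and that $F(x)\prec F(w)+k$. For the right side $\sum\chi_i(w^i)+k'$, the point $x$ is strictly feasible and $w$ is a Fritz John point. Hence $\lambda_0>0$, $k_0=0$ and $w$ is optimal, although $x$ has a smaller objective value. This contradiction shows that $F$ is $K$-pseudoinvex with free disposal. Now apply Theorem 3.2(a) with $k=(0,b-\sum\chi_i(u^i))$, and divide $\mu$ by its objective component. □

**Remark 3.1.** The case $l=2$ of (4) contains the Debreu–Koopmans count for a $C^1$ pseudoconvex sum. If two summands $\phi_1,\phi_2$ were nonconvex, fix the other variables. Restrict to segments and choose linear $\ell_i$ so that each $\phi_i+\ell_i$ is larger at some interior point than at both ends. The pair $(\phi_1+\phi_2,\ell_1+\ell_2)$ has pseudoconvex components, so it is $R^2_+$-pseudoinvex with free disposal. At equal weights both indices are positive, contrary to (4).

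**Example 3.1** (*The bound is sharp for every $l$*). Let $K=R^l_+$, with coordinate vectors $e_i$, and let $e=(1,\dots,1)$. Put

$$f_i(t)=te_i-\arctan(t-1)\,e_l,\qquad t\in R_+,\quad i=1,\dots,l-1 .$$

These blocks are $K$-coercive. The relation $F(x)\preceq F(u)$ forces $x=u$, so $F$ is strictly $K$-pseudoinvex.

It is also $K$-pseudoinvex with free disposal. To see this, let $\lambda$ be a multiplier of $u$, and let $k\in K$ with $\lambda k=0$. If $\lambda_l>0$, stationarity forces all $\lambda_i>0$, so $k=0$. If $\lambda_l=0$, then $u^i=k_i=0$ for some $i<l$, and that coordinate cannot be lowered.

The weakly efficient point $(1,\dots,1)$ has the single multiplier $e/l$. Since $t-\arctan(t-1)$ is strictly increasing, all $l-1$ blocks violate the equality in (9).

**Example 3.2** (*Plain pseudoinvexity is not enough*). Let $K=\{z\in R^3:z_3\ge(z_1^2+z_2^2)^{1/2}\}$ and $e=(0,0,1)$. Put

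$$f_0(t)=(0,-t,t)\ \text{ on }[0,\tfrac12],\qquad f_i(t)=(t,-t^2,0)\ \text{ on }[0,1],\quad i=1,\dots,N .$$

Points with $u^0=0$ minimize the third coordinate of $F$, and so are weakly efficient. A stationary point with $u^0>0$ has the single multiplier $\lambda=(0,1,1)$, and $u^i\in\{0,1\}$ for $i\ge1$. Let $j$ of these coordinates equal $1$. For any $x$, put

$$b=\sum_{i\ge1}x^i,\qquad w=\sum_{i\ge1}(x^i)^2-j,\qquad \tau=u^0-x^0\le\tfrac12 .$$

If $F(x)\prec F(u)$, then $\tau>0$ and $(b-j)^2<2\tau w-w^2$, whence $(b-j)^2<w$. However,

$$\sum_{i\ge1}(x^i)^2\le\lfloor b\rfloor+(b-\lfloor b\rfloor)^2\le j+(b-j)^2,$$

a contradiction. So $F$ is $K$-pseudoinvex. Yet at the weakly efficient point $(\tfrac12,0,\dots,0)$, none of the $N$ functions $\lambda f_i(t)=-t^2$ is minimized, and $N$ is arbitrary.

## 4. Mixed symmetric dual programs

Let $g_i(x^i,y^i)$, $i=1,\dots,N$, be $R^l$-valued $C^1$ kernels, and put $G(x,y)=\sum_ig_i(x^i,y^i)$. Let $C=\prod C_i$ and $D=\prod D_i$ be products of closed convex cones, and let $I$ index the blocks of Wolfe type. Consider the pair

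**(VP)** $K$-Minimize $\ G(x,y)-\Big[\sum_{i\in I}y^i\nabla_y\lambda g_i(x^i,y^i)\Big]e$

subject to $x\in C$, $\lambda\in B$ and

$$-\nabla_y\lambda g_i(x^i,y^i)\in D_i^*\ \ (1\le i\le N),\qquad y^i\nabla_y\lambda g_i(x^i,y^i)\ge0\ \ (i\notin I);$$

**(VD)** $K$-Maximize $\ G(u,v)-\Big[\sum_{i\in I}u^i\nabla_x\lambda g_i(u^i,v^i)\Big]e$

subject to $v\in D$, $\lambda\in B$ and

$$\nabla_x\lambda g_i(u^i,v^i)\in C_i^*\ \ (1\le i\le N),\qquad u^i\nabla_x\lambda g_i(u^i,v^i)\le0\ \ (i\notin I).$$

The programs of [7] are the case $N=2$, $I=\{1\}$.

**Example 4.1.** Theorem 3.1 of [7] is false. Take $K=R^2_+$, $e=(1,1)$, all four constraint cones equal to $R_+$, and

$$g_1=0,\qquad g_2(x,y)=a(x)-a(y),\qquad a(t)=(t,-t-t^3).$$

Distinct values of $a$ are incomparable, so all hypotheses of that theorem hold with $\eta(x,u)=x-u$. For $\lambda=(\frac45,\frac15)$, we have $\lambda a'(1)=0$. Set the variables of the first block to zero. Then $(x^2,y^2)=(\frac32,1)$ is feasible for (VP), and $(u^2,v^2)=(1,0)$ is feasible for (VD). The primal value minus the dual value is $(-\frac12,-\frac78)\in-\operatorname{int}K$.

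Call a feasible point of (VP) *complementary* if $y\in D$ and $y^i\nabla_y\lambda g_i(x^i,y^i)=0$ for all $i$. For (VD), require $u\in C$ and $u^i\nabla_x\lambda g_i(u^i,v^i)=0$ for all $i$. A point feasible for both programs with equal objective values is complementary for both, because $x^i\nabla_x\lambda g_i\ge0\ge y^i\nabla_y\lambda g_i$ there. The points in Example 4.1 are also complementary.

For $(x,v)\in C\times D$, define the following sum of $2N$ blocks on $C\times D$:

$$H_{x,v}(x',y')=G(x',v)-G(x,y').$$

The points $(x,y,\lambda)$ and $(u,v,\lambda)$ are complementary feasible points of (VP) and (VD) exactly when $(u,y)$ is $\lambda$-stationary for $H_{x,v}$.

**Theorem 4.1** (*Weak Duality*). *If every $H_{x,v}$ is $K$-pseudoinvex, then*

$$G(x,y)-G(u,v)\notin-\operatorname{int}K \tag{13}$$

*for all complementary feasible points $(x,y,\lambda)$ of (VP) and $(u,v,\lambda)$ of (VD). For kernels of the form $G(x,y)=a(x)-b(y)$, the converse also holds.*

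**Proof.** The stationary point $(u,y)$ is weakly efficient for $H_{x,v}$. Since $H_{x,v}(x,v)=0$ and $H_{x,v}(u,y)=G(u,v)-G(x,y)$, relation (13) follows.

If $G=a-b$, every $H_{x,v}$ differs by a constant from $a(x')+b(y')$. For a stationary $(u,y)$, relation (13) then says that no $(x,v)\in C\times D$ satisfies $a(x)+b(v)\prec a(u)+b(y)$. □

**Theorem 4.2** (*Blockwise Duality*). *Let $(x,y,\lambda)$ and $(u,v,\lambda)$ be complementary feasible points of (VP) and (VD). Suppose that*

(i) *each $g_i(\cdot,v^i)$ is $K$-coercive on $C_i$, and each $-g_i(x^i,\cdot)$ is $K$-coercive on $D_i$; and*

(ii) *$H_{x,v}$ is strictly $K$-pseudoinvex, or $K$-pseudoinvex with free disposal.*

*Then there is $\mu\in B$ such that $(x,y,\mu)$ and $(u,v,\mu)$ are complementary feasible points and, for all but at most $l-1$ indices $i$,*

$$\mu g_i(u^i,v^i)=\min_{C_i}\mu g_i(\cdot,v^i)\le\max_{D_i}\mu g_i(x^i,\cdot)=\mu g_i(x^i,y^i). \tag{14}$$

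*If $(x,y)=(u,v)$, then $(x^i,y^i)$ is a global saddle point of $\mu g_i$ on $C_i\times D_i$ whenever (14) holds.*

**Proof.** Apply Theorem 3.2(a) to $H_{x,v}$ at $(u,y)$. As $\mu$ is a multiplier, both points remain feasible and complementary. At most $l-1$ of the $2N$ blocks fail to be minimized, which gives the equalities in (14). The inequality follows by comparing both sides with $\mu g_i(x^i,v^i)$. □

## 5. Self-duality

Suppose that $C_i=D_i$ and $g_i(x^i,y^i)=-g_i(y^i,x^i)$ for all $i$. As in [7], the pair is then self-dual. Moreover,

$$H_{x,v}(x',y')=G(x',v)+G(y',x),$$

so $H_{w,w}$ consists of two copies of one function. This repetition removes the exceptional blocks.

**Theorem 5.1** (*Self-Duality*). *In this setting, let $G(\cdot,w)$ be $K$-coercive on $C$ for every $w\in C$. Let $(x,y,\lambda)$ and $(u,v,\lambda)$ be complementary feasible points. Suppose that either*

(a) *all $H_{w,w'}$ are $K$-pseudoinvex with free disposal; or*

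(b) *all $H_{w,w}$ are strictly $K$-pseudoinvex, and $\lambda\in\operatorname{ri}B$.*

*Then the conclusion of Theorem 4.2 holds with no exceptional index.*

**Proof.** Fix $w\in C$ and write $f=G(\cdot,w)$.

(a) We claim that the closed set $A_w=f(C)+K=\{\omega_f\ge0\}$ is convex. Otherwise, a midpoint $z$ of two of its points has $t=-\omega_f(z)>0$. Write $z+te=f(p)+k$, with $p\in C$ and $k\in K$. No value of $f$ is strictly below $f(p)+k$, so Lemma 2.1 gives a multiplier $\nu$ of $p$ with $\nu k=0$. Thus $(p,p)$ is $\nu$-stationary for $H_{w,w}$. But $2z\in A_w+A_w$ and $2z\prec2f(p)+2k$, contradicting hypothesis (a).

Consequently, $H_{x,v}(C\times C)+K=A_v+A_x$ is convex. It misses $H_{x,v}(u,y)-\operatorname{int}K$, because $(u,y)$ is weakly efficient. Separation gives $\mu\in B$ for which $(u,y)$ minimizes $\mu H_{x,v}$. Hence every block is minimized.

(b) If $p$ and $p'$ are $\lambda$-stationary for $f$, then $(p,p')$ is stationary for $H_{w,w}$ and has the same value as $(p',p)$. Strictness gives $p=p'$. Since $\lambda f$ attains its minimum, its only stationary point is the minimizer. Apply this with $w=v$ and $w=x$, and take $\mu=\lambda$. □

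## 6. Conclusion

For separable sums of $K$-coercive $C^1$ blocks, both strict pseudoinvexity and pseudoinvexity with free disposal confine the failure of weighted minimization to $l-1$ blocks, at a suitable multiplier of each weakly efficient point. The same bound governs complementary points of mixed symmetric dual programs under the hypotheses of Theorem 4.2. The number of exceptions is sharp, and these forms of pseudoinvexity cannot be replaced by the plain one. Whether the factor $l-1$ on the right of (10) is optimal remains open.
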